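# Risk-Aware Bellman Closure Is Equivalent to Unbiased Risk Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the risk-aware Bellman operator maps all bounded value functions into a small function class. This closure property underlies regret bounds for reinforcement learning (RL) with coherent risk measures and function approximation. We show that it is governed exactly by the bias with which the risk can be estimated. If bias $\eta$ requires $m$ samples, then closing a $d$-dimensional linear MDP up to error $\eta$ requires $\Theta(d^m)$ features in the worst case. A risk measure preserves kernel MDPs if and only if it has a bounded unbiased estimator whose random sample size has all exponential moments. For CVaR and EVaR, the obstruction applies to every MDP with atomless transitions: exact linear closure forces state aggregation, every closed class has eluder dimension at least a packing number of the transition laws, and no kernel is closed once the mean of the next state fills a three-dimensional region. For CVaR, dimension three is sharp.

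## 1 Introduction

Risk-aware RL replaces the expectation in the Bellman equation by a coherent risk measure, such as conditional value-at-risk (CVaR) or entropic value-at-risk (EVaR) (Ruszczyński, 2010). Large state spaces then call for function approximation. Lam et al. (2023) give a general framework with two ingredients. The first is a *weak simulator*, which supplies several next states so that the risk can be estimated. The second is their Assumption 1: the risk-aware backup of every bounded function lies in a ball of a reproducing kernel Hilbert space (RKHS). We call this property *closure*.

In risk-neutral RL, linear and kernel MDPs provide many examples of closure (Jin et al., 2020; Yang et al., 2020). These examples use the linearity of the expectation in the transition law, which a risk measure lacks. *For which risk measures does closure survive, and at what cost?* The simulator raises a second question, also posed by Lam et al. (2023): *when can the risk-aware Bellman update be estimated without bias?*

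The first question concerns representation and the second concerns sampling. We prove that they have the same answer. Our contributions are as follows:

- We determine the cost of closure for every law-invariant coherent risk measure that is estimable at a vanishing uniform rate. The number of samples needed for bias $\eta$ is the exact exponent of the feature dimension and of the RKHS radius needed for error $\eta$ (Theorem 1).
- We characterize the risk measures that preserve kernel MDPs and give one kernel that serves all of them (Theorem 2).
- We prove obstructions for each individual MDP with atomless transitions. Without an unbiased estimator, linear closure is state aggregation (Theorem 3). For CVaR and EVaR, the collapse extends to arbitrary function classes (Theorem 4), and kernels fail from dimension three onward (Theorem 5).

### 1.1 Related Work

Closure under the backups of all bounded functions is used by Jin et al. (2020), Yang et al. (2020) and Wang et al. (2020), and with risk by Lam et al. (2023). The closest works to ours design risk measures that are estimable by construction. These are the mini-batch measures of Dentcheva & Ruszczyński (2023) and the double-sampling uncertainty sets of Zhou et al. (2023), who also discuss Bellman completeness in linear MDPs. Ruszczyński & Zhang (2026) obtain $\sqrt T$ regret by assuming both a mini-batch measure and a form of linear closure. To our knowledge, no earlier work derives estimability from closure or determines the size of a closed class.

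Several of our techniques come from other areas.

- The link between unbiased estimation and polynomials goes back to Halmos (1946).
- Lemma 2 adapts the pattern matrix method of Sherstov (2011); see also Shi & Zhu (2009).
- Theorem 2 parallels the theorem that only entire functions operate on Fourier–Stieltjes transforms (Helson et al., 1959).
- Theorem 3 uses the differencing argument for ridge functions (Diaconis & Shahshahani, 1984).
- Theorems 4 and 5 are related to lower bounds for a single ReLU on particular domains, both for eluder dimension (Dong et al., 2021; Li et al., 2022) and for kernels (Bach, 2017; Yehudai & Shamir, 2019). Our versions hold for arbitrary families of atomless transition laws.

## 2 Coherent Risk Measures

We maximize rewards, so a coherent risk measure $\rho$ is normalized, monotone, super-additive, positively homogeneous and translation invariant. It is defined on bounded variables over an atomless probability space and depends only on their laws. Let $\mathcal L$ be the set of laws on $[0,1]$, and put $g(p)=\rho(\mathrm{Bernoulli}(p))$.

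Throughout, we assume that $g(p)\to1$ as $p\to1$. Any estimator with a vanishing uniform error rate forces this, because $m$ samples cannot distinguish $p=1$ from $p=1-m^{-2}$. For $F,G\in\mathcal L$,

$$|\rho(F)-\rho(G)|\le W_\infty(F,G),\qquad |\rho(F)-\rho(G)|\le 1-g(1-\|F-G\|_{\rm TV}),\tag{1}$$

where $W_\infty$ is the least value of $\|X-Y\|_\infty$ over couplings. The first bound follows from monotonicity and translation invariance. For the second, take a maximal coupling and apply super-additivity to $X\ge Y+\mathbf 1_{\{X=Y\}}-1$.

**Tail measures.** We call $\rho$ a *tail measure* if $p_0=\max\{p:g(p)=0\}$ is positive. We then define

$$c_0=\min\{p_0,1-p_0\},\qquad \omega(s)=g(p_0+c_0s),\quad s\in[-1,1].$$

Thus $\omega(s)=0$ for $s\le0$ and $\omega(s)>0$ for $s>0$. For $\alpha\in(0,1)$, both of the following are tail measures with $p_0=1-\alpha$:

$$\mathrm{CVaR}_\alpha(F)=\frac1\alpha\int_0^1\big(F((t,1])-1+\alpha\big)^+dt,\qquad \mathrm{EVaR}_\alpha(F)=\inf_{\mathrm{KL}(G\|F)\le\log(1/\alpha)}\mathbb E_G[Z].\tag{2}$$

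**Empirical estimation of the risk.** An $m$-sample estimator is a bounded Borel function $\hat\rho:[0,1]^m\to\mathbb R$. Its *bias* is

$$\sup_{F\in\mathcal L}\big|\mathbb E\,\hat\rho(Z_1,\dots,Z_m)-\rho(F)\big|,\qquad Z_i\overset{\rm iid}\sim F.$$

Let $b_m$ be the infimum of this bias over all $m$-sample estimators. Then $b_0=1/2$, and $b_m\downarrow0$ by applying (1) to the empirical law of samples rounded to a grid.

## 3 Problem Setting

### 3.1 Risk-Aware Backups

Fix one step of an episodic MDP. Write $z=(x,a)\in\mathcal Z$ for a state-action pair and $P=(P_z)_{z\in\mathcal Z}$ for the laws of the next state in $\mathcal S$. For measurable $V:\mathcal S\to[0,1]$, define

$$(D^\rho V)(z)=\rho(V(x')),\qquad (PV)(z)=P_zV=\mathbb E[V(x')],\qquad x'\sim P_z.$$

In our constructions, $\mathcal Z$ and $\mathcal S$ are consecutive layers of the MDP and are specified separately.

### 3.2 Closure

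A class of functions on $\mathcal Z$ is *$\eta$-closed* if it approximates every $D^\rho V$ within $\eta$ in the supremum norm. It is *closed* if this holds with $\eta=0$.

Kernels are normalized so that $k(z,z)\le1$, and $\mathcal B_k(R)$ is the RKHS ball of radius $R$. We define

$$\begin{aligned}\dim_\rho(P,\eta)&=\text{the least dimension of an $\eta$-closed linear space},\\ \mathrm{rad}_\rho(P,\eta)&=\inf\{R:\mathcal B_k(R)\text{ is $\eta$-closed for some kernel }k\}.\end{aligned}$$

The space or kernel may depend on $P$, which strengthens our lower bounds. We write $\dim(P)$ and $\mathrm{rad}(P)$ when $\rho$ is the mean and $\eta=0$. A $d$-dimensional linear MDP has $\dim(P)\le d$. By a *kernel MDP* we mean one with $\mathrm{rad}(P)<\infty$.

Assumption 1 of Lam et al. (2023), with reward $r$ and horizon $H$, states that $r+H\,D^\rho V\in\mathcal B_k(RH)$ for every $V$. Subtracting the case $V=0$ shows that $\mathcal B_k(2R)$ is closed. Conversely, a closed ball and a reward in the RKHS give that assumption with some radius.

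Regret bounds also depend on the information gain $\Gamma_k(T,\lambda)=\frac12\sup\log\det(I+K/\lambda)$. The supremum is over Gram matrices $K$ of at most $T$ points, with repetitions allowed.

## 4 Main Theoretical Results

### 4.1 The Cost of Closure

Our first result covers every $\eta\in(0,1/2)$ outside the countable set $\{b_m\}$. It also covers $\eta=0$ whenever its hypotheses hold.

**Theorem 1.** *Let $m\ge1$ and $\eta\ge0$. Suppose that some $m$-sample estimator has bias at most $\eta$, and that $b_{m-1}>\eta$. Then, as $d,R\to\infty$,*

$$\sup_{\dim(P)\le d}\dim_\rho(P,\eta)=\Theta(d^m),\qquad \sup_{\mathrm{rad}(P)\le R}\mathrm{rad}_\rho(P,\eta)=\Theta(R^m).$$

*The upper bounds are attained by the degree-$m$ monomials in the risk-neutral features and by the $m$-th power of the risk-neutral kernel.*

*Moreover, for some $P$ with $\dim(P)\le d$, every $\eta$-closed ball $\mathcal B_k(R')$ has $\Gamma_k(T,\lambda)=\Omega(d^m)$ for all $\lambda\ge1$ and $T\ge\lambda R'^2$. All constants depend only on $\rho$ and $\eta$.*

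The proof is in Appendix A.1. It turns a certificate that $m-1$ samples are insufficient into an MDP whose backups need order $d^m$ features.

**Corollary 1.** *For $\mathrm{CVaR}_\alpha$, the exponent in Theorem 1 satisfies*

$$m\sim\frac{\beta_*}{2\eta}\sqrt{\frac{1-\alpha}{\alpha}}\qquad(\eta\to0),$$

*where $\beta_*\approx0.2802$ is Bernstein's constant.*

An infinite-dimensional kernel can be exactly closed even when no fixed sample size removes the bias. The next result determines when this is always possible.

**Theorem 2.** *The following are equivalent.*

1. *Every $P$ with $\mathrm{rad}(P)<\infty$ has $\mathrm{rad}_\rho(P,0)<\infty$.*
2. *There are uniformly bounded estimators $\hat\rho_m$ and a random size $N\ge1$, independent of the samples, such that $\mathbb Ee^{sN}<\infty$ for all $s>0$ and $\mathbb E\,\hat\rho_N(Z_1,\dots,Z_N)=\rho(F)$ for all $F\in\mathcal L$.*
3. *$b_m^{1/m}\to0$.*

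*In this case, whenever a ball of $k$ is closed for the mean, a ball of $1/(2-k)$ is closed for $\rho$.*

The proof is in Appendix A.2.

### 4.2 Obstructions in Every MDP

The lower bounds above concern worst-case MDPs, so a particular MDP might still admit a small closed class. We now treat each MDP separately.

*In this subsection, every $P_z$ is atomless.* This holds, for example, when next states have densities. Some such condition is needed, since $\rho$ has no effect under deterministic transitions.

**Theorem 3.** *If $\dim_\rho(P,0)=d<\infty$, then either there are at most $d$ distinct laws $P_z$, or $\rho$ has an unbiased $(d-1)$-sample estimator.*

Without an unbiased estimator of fixed sample size, the smallest closed linear space therefore has one feature for each distinct transition law. For tail measures, non-linear classes suffer a similar collapse.

**Theorem 4.** *Let $\rho$ be a tail measure. Suppose that $n\ge2$ of the laws $P_z$ are pairwise at total variation distance at least $\epsilon>0$, and put $\delta=\omega(\epsilon^2/\log(n+1))$. Then every closed class has eluder dimension at least $n$ at every scale below $\delta$. Every closed ball $\mathcal B_k(R)$ satisfies*

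$$\Gamma_k(T,\lambda)\ge\frac n2\log\Big(1+\Big\lfloor\frac Tn\Big\rfloor\frac{\delta^2}{\lambda R^2}\Big).$$

Eluder dimension is as in Russo & Van Roy (2013). For CVaR with $\alpha\le1/2$, we have $\delta=\epsilon^2/\log(n+1)$.

**Theorem 5.** *(a) Let $\rho$ be a tail measure with convex $g$ and $\int_0^1\omega(s)s^{-2}ds=\infty$. This includes CVaR and EVaR. If some RKHS ball is closed, then $\{P_zu:z\in\mathcal Z\}$ has zero volume for every bounded measurable $u:\mathcal S\to\mathbb R^3$.*

*(b) Let $\mathcal Z\subset\mathbb R^2$, and let $k$ be the kernel of the Sobolev space $H^s(\mathbb R^2)$ with $1<s<3/2$, restricted to $\mathcal Z$. If a ball of $k$ is closed for the mean, then a ball of $k$ is closed for CVaR.*

On a bounded Euclidean state space, take $u$ to be three coordinates of the next state. If their conditional mean ranges over a set of positive volume, Assumption 1 of Lam et al. (2023) fails for every kernel and radius, however smooth the dynamics are. In contrast, part (b) applies to $P_z=\mathcal N(z,I_2)$ with $z$ in a square.

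The worked example of Lam et al. (2023) combines CVaR with the squared exponential kernel. This combination is restrictive in every dimension.

**Corollary 2.** *Let $\rho$ be a tail measure and $\mathcal Z=\mathcal S\times\mathcal A$, where $\mathcal S$ is a Euclidean set with non-empty interior. If a ball of the squared exponential kernel is closed, then $P_{(x,a)}$ does not depend on $x$.*

The proofs are in Appendices A.3–A.5.

## 5 Examples

A mini-batch measure, such as $\mathbb E\min(Z_1,\dots,Z_m)$, has an unbiased $m$-sample estimator. Hence $\binom{d+m-1}{m}$ features close every $d$-dimensional linear MDP (Lemma 1).

Next take $\mathbb E\min(Z_1,\dots,Z_N)$ with $N-1\sim\mathrm{Poisson}(\kappa)$ and $\kappa>0$. This measure preserves kernel MDPs by Theorem 2. Its function $g(p)=pe^{\kappa(p-1)}$ is not a polynomial, so no fixed sample size is unbiased. Theorem 3 then forces state aggregation in finite dimension.

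Condition 2 of Theorem 2 makes $g$ entire, because its expansion over Bernoulli samples is dominated by a multiple of $\mathbb E(|p|+|1-p|)^N$. This excludes every tail measure. It also excludes the proportional hazard and Wang measures, apart from the mean, since their $g'$ is unbounded near $1$.

## 6 Conclusion

The bias of risk estimation determines the cost of risk-aware Bellman closure. In particular, a risk measure that preserves linear or kernel MDPs must have an unbiased estimator.

These results concern representation and are not minimax regret lower bounds. They leave room for methods that model transitions or dual objectives (Chen et al., 2024; Wang et al., 2026), and for completeness with respect to a restricted set of value functions. Characterizing that weaker property is a natural next question.

## A Proofs

We use three standard facts.

**(F1)** RKHS balls and finite-dimensional function spaces are closed in the topology of pointwise convergence. For balls, this follows from weak compactness. Membership can therefore be checked by approximation on finite subsets of $\mathcal Z$.

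**(F2)** (Dvoretzky et al., 1951.) Let $P_1,\dots,P_n$ be atomless, and let measurable $\kappa_1,\dots,\kappa_L\ge0$ sum to one. There is a measurable partition $(A_l)$ with $P_i(A_l)=P_i\kappa_l$ for all $i,l$.

**(F3)** (Little Grothendieck theorem; see Pisier, 2012.) For a linear map $U$ from $\ell_\infty^L$ to a real Hilbert space, there is a probability vector $\nu$ such that $\|Uv\|\le\frac32\|U\|\,\|v\|_{L^2(\nu)}$ for all $v$.

### A.1 Proof of Theorem 1 and Corollary 1

**Lemma 1.** *Let $u$ be bounded and measurable on $\mathcal S^m$, and put $f(z)=P_z^{\otimes m}u$. If all $PV$ lie in the span of $d$ features, then $f$ lies in the span of their degree-$m$ monomials. If all $PV$ lie in $\mathcal B_k(R)$, then $\|f\|_{k^m}\le(3R)^m\|u\|_\infty$.*

*Proof.* Suppose first that $u$ is constant on products of cells of a finite partition $(A_l)$. Then $f$ is a form of degree $m$ in the functions $P\mathbf 1_{A_l}$, which gives the first claim.

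The map $Uv=\sum_lv_lP\mathbf 1_{A_l}$ has norm at most $2R$ on $\ell_\infty^L$. By (F3), it has norm at most $3R$ on some $L^2(\nu)$. Hence $\|U^{\otimes m}u\|\le(3R)^m\|u\|_\infty$. The second claim follows from $f(z)=\langle U^{\otimes m}u,k(z,\cdot)^{\otimes m}\rangle$.

For general $u$ and finitely many points $z_i$, approximate $u$ in $L^1(\sum_iP_{z_i}^{\otimes m})$ by such step functions bounded by $\|u\|_\infty$. Then apply (F1). ∎

**The hard MDP.** Split $\mathcal S=[0,1)$ into $nqL$ equal intervals $I_{i,j,w}$, indexed by $[n]\times[q]\times\mathbb Z_L$. For $z=(j,w)\in[q]^n\times\mathbb Z_L^n$, let $P_z$ be uniform on $\bigcup_iI_{i,j_i,w_i}$. Call this family $P^{n,q,L}$.

Its densities $p_z$ are bounded by $qL$. Using the kernel $\langle p_z,p_{z'}\rangle_{L^2}/(qL)$ for the second bound, we get

$$\dim(P^{n,q,L})\le nqL,\qquad \mathrm{rad}\Big(\bigcup_nP^{n,q,L}\Big)\le\sqrt{qL}.\tag{3}$$

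**Lemma 2.** *Let $(F_l)_{l\in\mathbb Z_L}$ be laws in $\mathcal L$, and let $0\le\eta<\epsilon$. Suppose that no polynomial of degree less than $m$ approximates $f(\nu)=\rho(\sum_l\nu_lF_l)$ within $\epsilon$ on the simplex. Then there is $n$ such that the following holds for every $q$.*

*If $\{\langle\theta,\phi(\cdot)\rangle:\|\theta\|\le R\}$ is $\eta$-closed for $P^{n,q,L}$, and $\Sigma=\mathbb E_z\phi(z)\phi(z)^\top$ for uniform $z$, then*

$$(\epsilon-\eta)^2q^m\le(4+\tau R^2)\operatorname{tr}\big[\Sigma(\Sigma+\tau I)^{-1}\big]\qquad\text{for all }\tau>0.\tag{4}$$

*In particular,*

$$\dim_\rho(P^{n,q,L},\eta)\ge\tfrac14(\epsilon-\eta)^2q^m,\qquad \mathrm{rad}_\rho(P^{n,q,L},\eta)\ge(\epsilon-\eta)q^{m/2}.$$

*Proof.* **Step 1: A dual certificate.** Consider finite sets $Y$ of rational points of the simplex that are large enough to determine polynomials of degree less than $m$ on it. For each $Y$, the polynomials within $\epsilon$ of $f$ on $Y$ form a compact set. Since $f$ is continuous by (1), these sets have empty intersection. One of them is therefore empty.

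Duality in $\ell_\infty(Y)$ now gives weights $(c_\nu)_{\nu\in Y}$ that annihilate all polynomials of degree less than $m$ and satisfy

$$\sum_\nu|c_\nu|=1,\qquad\sum_\nu c_\nu f(\nu)>\epsilon.$$

Let $n\ge m$ be a common denominator of $Y$. For $y\in\mathbb Z_L^n$, let $\nu(y)$ be its vector of letter frequencies. Define $\psi$ on $\mathbb Z_L^n$ by spreading each $c_\nu$ evenly over $\{y:\nu(y)=\nu\}$, with $\psi=0$ elsewhere.

The average over this set of a function of $t$ coordinates is a polynomial in $\nu$ of degree at most $t$, by the formula for sampling without replacement. So in the expansion $L^n\psi=\sum_\chi\hat\psi_\chi\chi$ into characters of $\mathbb Z_L^n$, only characters depending on at least $m$ coordinates appear. Also $|\hat\psi_\chi|\le\sum_y|\psi(y)|=1$.

**Step 2: Random value functions.** Draw $\xi$ uniformly from $\mathbb Z_L^{n\times q}$. Choose $V_\xi$ to have law $F_{\xi_{ij}+w}$ under the uniform distribution on $I_{i,j,w}$. For $z=(j,w)$, put

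$$\xi[j]=(\xi_{i,j_i})_{i\le n},\qquad y=\xi[j]+w,\qquad\Psi_\xi(z)=L^n\psi(y).$$

Then $D^\rho V_\xi(z)=f(\nu(y))$. For each $z$, the vector $y$ is uniform. Hence $\mathbb E_\xi|\Psi_\xi(z)|=1$ and $\mathbb E_\xi[\Psi_\xi(z)D^\rho V_\xi(z)]>\epsilon$. If $\theta_\xi$ represents $D^\rho V_\xi$ within $\eta$, it follows that

$$\epsilon-\eta\le\mathbb E_\xi\big\langle\theta_\xi,\mathbb E_z[\Psi_\xi(z)\phi(z)]\big\rangle.\tag{5}$$

**Step 3: A second moment bound.** For a real function $u$ on $\mathcal Z$, put $u_\chi(j)=\mathbb E_w[\chi(w)u(j,w)]$. Then

$$\mathbb E_z[\Psi_\xi u]=\sum_\chi\hat\psi_\chi\,\mathbb E_j\big[\chi(\xi[j])u_\chi(j)\big].$$

The expectation $\mathbb E_\xi[\chi(\xi[j])\overline{\chi'(\xi[j'])}]$ equals one if $\chi=\chi'$ and $j,j'$ agree on the coordinates on which $\chi$ depends. Otherwise it is zero. For fixed $j$ and $\hat\psi_\chi\ne0$, a uniform $j'$ agrees in this way with probability at most $q^{-m}$. By $2|ab|\le|a|^2+|b|^2$ and Parseval's identity,

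$$\mathbb E_\xi\big(\mathbb E_z[\Psi_\xi u]\big)^2\le q^{-m}\sum_\chi\mathbb E_j|u_\chi(j)|^2=q^{-m}\,\mathbb E_zu^2.\tag{6}$$

**Step 4: Conclusion.** The constant $1/2$ approximates $f$ within $1/2$, so $\eta<\epsilon<1/2$. Thus $|\langle\theta_\xi,\phi\rangle|\le2$ and $\theta_\xi^\top(\Sigma+\tau I)\theta_\xi\le4+\tau R^2$. Apply Cauchy–Schwarz to (5) in this norm, and apply (6) to each coordinate of $(\Sigma+\tau I)^{-1/2}\phi$. This gives (4).

For an $\eta$-closed linear space, let $\phi$ list a basis. The approximants are bounded, so some finite $R$ suffices, and $\tau\to0$ gives the dimension bound. For a kernel, $\operatorname{tr}\Sigma\le1$, and $\tau\to\infty$ gives the radius bound. ∎

*Proof of Theorem 1.* For the upper bounds, apply Lemma 1 to $u=\hat\rho(V(x_1),\dots,V(x_m))$.

For the lower bounds, choose $L$ and $\epsilon$ with $\eta<\epsilon<b_{m-1}-1/L$. Let $F_l$ be the point mass at $l/L$ for $0\le l<L$. A polynomial of degree at most $m-1$ on the simplex can be written as a form of degree $m-1$, and hence as the expectation of a function of $m-1$ samples. If it approximated $f$ within $\epsilon$, applying that function to rounded samples would give bias at most $\epsilon+1/L<b_{m-1}$. This is impossible, so Lemma 2 applies. By (3), the choices $q=\lfloor d/(nL)\rfloor$ and $q=\lfloor R^2/L\rfloor$ give the two lower bounds.

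For the information gain, use the first choice of $q$. Draw $z_1,\dots,z_T$ independently and uniformly, and put $\Lambda_t=\lambda I+\sum_{s<t}\phi(z_s)\phi(z_s)^\top$. Since $\lambda\ge1$,

$$\log\det(I+K/\lambda)=\sum_t\log\big(1+\|\phi(z_t)\|^2_{\Lambda_t^{-1}}\big)\ge\tfrac12\sum_t\|\phi(z_t)\|^2_{\Lambda_t^{-1}}.$$

Convexity of the matrix inverse gives $\mathbb E\Lambda_t^{-1}\succeq(\lambda I+T\Sigma)^{-1}$. With $\tau=\lambda/T$ we have $\tau R'^2\le1$, so (4) yields

$$\Gamma_k(T,\lambda)\ge\tfrac14\operatorname{tr}\big[\Sigma(\Sigma+\tau I)^{-1}\big]\ge(\epsilon-\eta)^2q^m/20.\qquad∎$$

*Proof of Corollary 1.* Restricting to Bernoulli laws shows that $b_m$ is at least the best uniform error of degree-$m$ polynomial approximation to $g(p)=(p-1+\alpha)^+/\alpha$. Conversely, substituting a polynomial of degree at most $m$ for $g$ in (2) gives the expectation of an $m$-sample estimator. The two errors are therefore equal.

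For $|c|<1$, the best error for $|t-c|$ on $[-1,1]$ is asymptotic to $\beta_*\sqrt{1-c^2}/m$ (Bernstein, 1938). With $t=2p-1$ and $c=1-2\alpha$, the function $g$ is $|t-c|/(4\alpha)$ plus an affine term. Hence $b_m\sim\beta_*\sqrt{(1-\alpha)/\alpha}\,/(2m)$, and $b_m\le\eta<b_{m-1}$ gives the claim. ∎

### A.2 Proof of Theorem 2

**Lemma 3.** *Let $m\ge1$, and let $Q:\mathcal L\to[-B,B]$ be continuous in $W_\infty$. Suppose that on the laws supported by any given finite set, $Q$ is a polynomial of degree at most $m$ in the weights. Then $Q$ has an unbiased $m$-sample estimator bounded by $6^mB$.*

*Proof.* Define

$$\hat Q(v_1,\dots,v_m)=\frac1{m!}\sum_{\emptyset\ne J\subseteq[m]}(-1)^{m-|J|}|J|^m\,Q\Big(\frac1{|J|}\sum_{i\in J}\delta_{v_i}\Big).$$

This function is continuous and bounded by $2^mm^mB/m!\le6^mB$. On a fixed finite support, extend $Q$ to a form of degree $m$ in the weights. By the polarization identity, $\hat Q$ is the associated symmetric multilinear form evaluated at point masses. Thus $F^{\otimes m}\hat Q=Q(F)$ for finitely supported $F$. Rounding and continuity extend this to all $F$. ∎

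**Condition 2 implies conditions 1 and 3.** Let $|\hat\rho_m|\le C$, and suppose that all $PV$ lie in $\mathcal B_k(R)$. The kernel $k'=1/(2-k)=\sum_{m\ge0}2^{-m-1}k^m$ is normalized and satisfies $\|f\|_{k'}\le2^{(m+1)/2}\|f\|_{k^m}$. Lemma 1 gives

$$\|D^\rho V\|_{k'}\le\sqrt2\,C\;\mathbb E\big[(3\sqrt2R)^N\big]<\infty.$$

This proves condition 1 and the last assertion of the theorem. The truncated estimator $\sum_{j\le m}\mathbb P(N=j)\hat\rho_j$ shows that $b_m\le C\,\mathbb P(N>m)$, which gives condition 3.

**Each of conditions 1 and 3 implies condition 2.**

**Step 1: Approximation along segments.** Let $e_m$ be the supremum, over $F_0,F_1\in\mathcal L$, of the best error in approximating $t\mapsto\rho((1-t)F_0+tF_1)$ on $[0,1]$ by a polynomial of degree at most $m$. We claim that $e_m^{1/m}\to0$.

Under condition 3, this follows from $e_m\le b_m$. Under condition 1, (3) shows that

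$$K_q=\mathrm{rad}_\rho\Big(\bigcup_nP^{n,q,2},0\Big)$$

is finite for every $q$. For $0<\epsilon<e_m$, Lemma 2 with $L=2$ gives $\epsilon q^{(m+1)/2}\le K_q$. Thus $\limsup_me_m^{1/m}\le q^{-1/2}$ for every $q$, proving the claim.

**Step 2: Entire extensions.** By Bernstein's growth inequality, a degree-$m$ polynomial bounded by one on $[0,1]$ is bounded by $(4r+3)^m$ on the complex disc $|t|\le r$. Summing the differences of successive best approximants extends every segment function to an entire function. On that disc it is bounded by

$$M(r)=1+2\sum_{m\ge1}e_{m-1}(4r+3)^m<\infty,$$

uniformly over segments. In particular,

$$\rho((1-t)\delta_0+tF)=\sum_{m\ge1}Q_m(F)t^m,\qquad|Q_m(F)|\le B_m:=\inf_{r>0}M(r)r^{-m},\tag{7}$$

and $B_m^{1/m}\to0$. By (1) and Vitali's convergence theorem, each $Q_m$ is continuous in $W_\infty$.

**Step 3: The coefficients are polynomials.** Fix $m$ and $v_1,\dots,v_L\in[0,1]$. For $\nu\in\mathbb R_+^L$ with $|\nu|=\sum_l\nu_l\le1$, put

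$$f(\nu)=\rho\Big((1-|\nu|)\delta_0+\sum_l\nu_l\delta_{v_l}\Big).$$

For all $\nu\in\mathbb R_+^L$, put $\tilde Q_j(\nu)=|\nu|^jQ_j(\sum_l\nu_l\delta_{v_l}/|\nu|)$, with $\tilde Q_j(0)=0$. By (7), uniformly on $[0,1]^L$ as $s\downarrow0$,

$$f(s\nu)=\sum_{j=1}^ms^j\tilde Q_j(\nu)+O(s^{m+1}).$$

From any point of $[0,1/(2L)]^L$, varying one coordinate over $[0,1/2]$ traces a segment of laws. Step 2 and Cauchy's estimates therefore bound the pure partial derivatives $\partial_l^{m+1}f$ uniformly on this cube.

Let $\mathcal I_l$ be Lagrange interpolation in coordinate $l$ at $m+1$ equally spaced nodes of $[0,s]$. Its operator norm does not depend on $s$, and $f-\mathcal I_lf=O(s^{m+1})$ on $[0,s]^L$. Telescoping gives $f-\mathcal I_1\cdots\mathcal I_Lf=O(s^{m+1})$ there.

Let $W$ be the finite-dimensional space of polynomials on $[0,1]^L$ of degree at most $m$ in each variable. In the normed quotient of the bounded functions by $W$, we have shown that

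$$\sum_{j=1}^ms^j[\tilde Q_j]=O(s^{m+1}).$$

Every coefficient must vanish. Hence $\tilde Q_m$ is a polynomial, and by homogeneity it is a form of degree $m$.

**Step 4: The estimator.** Lemma 3 gives unbiased estimators $\hat Q_m$ of $Q_m$ with $|\hat Q_m|\le6^mB_m$. Put $C=\sum_{m\ge1}6^mB_m\in(0,\infty)$ and

$$\mathbb P(N=m)=6^mB_m/C,\qquad\hat\rho_m=\hat Q_m/\mathbb P(N=m),$$

with $\hat\rho_m=0$ if $B_m=0$. Then $|\hat\rho_m|\le C$, and $N$ has all exponential moments. Equation (7) at $t=1$ gives unbiasedness. ∎

### A.3 Proof of Theorem 3

Suppose that $P_0,\dots,P_d$ are distinct transition laws. Evaluations at $d+1$ points are linearly dependent on a $d$-dimensional space. After relabeling, there are constants $a_j$ with $a_0\ne0$ such that

$$\sum_{j=0}^da_j\,\rho(\text{law of }V\text{ under }P_j)=0\qquad\text{for every }V.\tag{8}$$

For each $i\in[d]$, choose a bounded $u_i$ with $P_0u_i=1$ and $P_iu_i=0$. An affine function of the indicator of a set on which the two laws differ will do.

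Fix $v_1,\dots,v_L\in[0,1]$, and put $f(\nu)=\rho(\sum_l\nu_l\delta_{v_l})$. Let $\nu$ be in the relative interior of the simplex, and let $y_1,\dots,y_d\in\mathbb R^L$ be small vectors whose coordinates sum to zero. For $J\subseteq[d]$, the function $\nu+\sum_{i\in J}u_i(\cdot)y_i$ takes values in the simplex. Apply (F2) to it, and set $V=v_l$ on $A_l$. Then (8) becomes

$$\sum_{j=0}^da_j\,f\Big(\nu+\sum_{i\in J}(P_ju_i)y_i\Big)=0.$$

Multiply by $(-1)^{|J|}$ and sum over $J$. For $j\ge1$, the $j$-th term does not depend on whether $j\in J$, so it cancels. What remains is

$$\sum_{J\subseteq[d]}(-1)^{|J|}f\Big(\nu+\sum_{i\in J}y_i\Big)=0.$$

The permitted size of the $y_i$ is locally uniform in $\nu$. So all distributional derivatives of $f$ of order $d$ vanish in the relative interior. By continuity, $f$ is a polynomial of degree at most $d-1$ on the simplex. Since $\rho$ is not constant, $d\ge2$, and Lemma 3 completes the proof. ∎

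### A.4 Proof of Theorem 4 and Corollary 2

**Lemma 4.** *Let $\rho$ be a tail measure, let every $P_z$ be atomless, and let $u:\mathcal S\to[-1,1]$ be measurable. On any finite subset of $\mathcal Z$, the function $z\mapsto\omega(P_zu)$ agrees with a backup. Consequently, it belongs to every closed RKHS ball.*

*Proof.* By (F2), there is a set $A$ with $P_z(A)=p_0+c_0P_zu$ on the finite subset. Then $D^\rho\mathbf 1_A(z)=\omega(P_zu)$ there. The last assertion follows from (F1). ∎

*Proof of Theorem 4.* Let $P_1,\dots,P_n$ be the separated laws, attached to $z_1,\dots,z_n$. Put

$$\mu=\frac1n\sum_iP_i,\qquad G_i=\frac{\mu+P_i}2,\qquad\ell_i=\log\frac{dG_i}{d\mu}.$$

We may take every $\ell_i$ to have values in $[\log\frac12,\log\frac{n+1}2]$. Order the laws so that $\mathrm{KL}(G_i\|\mu)$ is non-decreasing. For $i<j$, Pinsker's inequality gives

$$\tfrac12(P_j-P_i)\ell_j=\mathrm{KL}(G_j\|\mu)-\mathrm{KL}(G_i\|\mu)+\mathrm{KL}(G_i\|G_j)\ge\epsilon^2/2.$$

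Let $\gamma=\epsilon^2/\log(n+1)\le1$. Set $u_1=\gamma$ and, for $j\ge2$,

$$u_j=\frac{\ell_j-(P_j\ell_j-\epsilon^2)}{\log(n+1)}.$$

The number $P_j\ell_j-\epsilon^2$ lies between $P_1\ell_j$ and $P_j\ell_j$, so $|u_j|\le1$. Moreover, $P_ju_j=\gamma$ and $P_iu_j\le0$ for $i<j$. Lemma 4 supplies backups $f_j$ with

$$f_j(z_1)=\dots=f_j(z_{j-1})=0,\qquad f_j(z_j)=\delta.$$

The zero function is also a backup, so the pairs $(f_j,0)$ prove the eluder dimension bound.

If $\|f_j\|_k\le R$, then $k(z_j,\cdot)$ is at distance at least $\delta/R$ from the span of its predecessors. The Gram matrix $K$ of the $n$ points therefore has $\det K\ge(\delta/R)^{2n}$. Repeat each point $s=\lfloor T/n\rfloor$ times. By Minkowski's determinant inequality,

$$2\Gamma_k(T,\lambda)\ge\log\det(I+sK/\lambda)\ge n\log\big(1+s(\det K)^{1/n}/\lambda\big).\qquad∎$$

*Proof of Corollary 2.* If $P_{(x,a)}\ne P_{(x',a)}$, choose $|u|\le1$ with $P_{(x,a)}u<0<P_{(x',a)}u$. By Lemma 4, both functions $f_\pm(z)=\omega(\pm P_zu)$ lie in the RKHS. At the action $a$, they therefore extend to real-analytic functions of the state on the whole Euclidean space. Neither extension is identically zero, yet their product vanishes on the interior of $\mathcal S$. This is impossible. ∎

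### A.5 Proof of Theorem 5

**Part (a).** Suppose that $\mathcal B_k(R)$ is closed. Rescale $u$ so that $\|u(x)\|_2\le1/4$ for all $x$. Let $E$ be the closure of $E_0=\{P_zu:z\in\mathcal Z\}$, with volume $|E|$. Give $\Omega=\mathbb S^2\times[-\frac12,\frac12]$ its uniform probability measure.

**Step 1: A consequence of closure.** By Lemma 4, for $y\in E_0$ and $(v,b)\in\Omega$,

$$\omega(v\cdot y-b)=\langle\phi_y,\theta_{v,b}\rangle,\qquad\|\phi_y\|\le1,\quad\|\theta_{v,b}\|\le R.$$

Let $\Psi$ be continuous on $E\times\Omega$, and let $\|\Psi\|_{\rm op}$ be its norm as an integral operator from $L^2(E)$ to $L^2(\Omega)$. Then

$$\int_\Omega\int_E\Psi(y;v,b)\,\omega(v\cdot y-b)\le R\,|E|^{1/2}\,\|\Psi\|_{\rm op}.\tag{9}$$

To see this, replace $y$ and $(v,b)$ inside $\omega$ by nearest points of finite nets in $E_0$ and $\Omega$. The vectors $\phi$ and $\theta$ become simple functions. The operator bound in each Hilbert space coordinate and Cauchy–Schwarz give the inequality for them. Refining the nets proves (9) by uniform continuity.

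**Step 2: A test function with many scales.** Take a smooth even $\zeta\ge0$, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Define

$$\Theta_J(s)=\frac{d^2}{ds^2}\sum_{j=2}^J\zeta(2^js),\qquad\Psi_J(y;v,b)=\Theta_J(v\cdot y-b).$$

Since $\Theta_J$ is supported in $[-\frac14,\frac14]$ and $|v\cdot y|\le\frac14$, the left side of (9) equals $|E|\int\Theta_J\omega$. The function $\omega$ is convex and vanishes on $[-1,0]$. Integrating by parts twice gives

$$\int\Theta_J\omega=\sum_{j=2}^J\int\zeta(2^js)\,\omega''(ds)\ge\sum_{j=2}^J2^{j+1}\omega(2^{-j-1}).$$

This tends to infinity with $J$, because $\omega$ is non-decreasing and $\int_0^1\omega(s)s^{-2}ds=\infty$.

**Step 3: The operator norm stays bounded.** The Fourier transform $\hat\zeta$ is bounded and decays rapidly. Hence

$$|\hat\Theta_J(\tau)|\le|\tau|\sum_{j\in\mathbb Z}|2^{-j}\tau|\,|\hat\zeta(2^{-j}\tau)|\le C|\tau|,$$

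with $C$ independent of $J$ and $\tau$. For $f\in L^2(E)$, the Fourier transform of $b\mapsto\int f(y)\Theta_J(v\cdot y-b)\,dy$ is $\hat f(\tau v)\hat\Theta_J(\tau)$. Plancherel's theorem and polar coordinates in $\mathbb R^3$ give

$$\|\Psi_Jf\|^2_{L^2(\Omega)}\le C'\int_{\mathbb S^2}\int_{\mathbb R}|\hat f(\tau v)|^2\tau^2\,d\tau\,dv=C''\|f\|_2^2.$$

The right side of (9) is thus bounded in $J$. Together with Step 2, this forces $|E|=0$.

**Step 4: CVaR and EVaR satisfy the hypotheses.** For CVaR, $\omega(s)=c_0s^+/\alpha$.

For EVaR, $g(p)=\min\{r:\mathrm{kl}(r\|p)\le\log(1/\alpha)\}$, where $\mathrm{kl}$ is the binary relative entropy. Joint convexity of $\mathrm{kl}$ makes $g$ convex. Also $g(p)\to1$ as $p\to1$, since $\mathrm{kl}(r\|p)\to\infty$ uniformly for $r$ bounded away from one.

Let $r=g(1-\alpha+s)$ with $0<s\le\alpha/2$, and let $h_2$ be the binary entropy. The constraint gives

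$$\log\frac1\alpha\ge-h_2(r)+(1-r)\log\frac1{\alpha-s},\qquad\text{so}\qquad h_2(r)+r\log\frac2\alpha\ge\frac s\alpha.$$

Hence $r\ge cs/\log(1/s)$ for small $s$ and some $c>0$. The required integral therefore diverges.

**Part (b).** Suppose that all $PV$ lie in $\mathcal B_k(R)$. Since $P\mathbf 1=1$, each function $P\mathbf 1_A-(1-\alpha)$ has norm at most $2R$.

For $0<s<3/2$, real functions satisfy $\|f^+\|_{H^s(\mathbb R^2)}\le C_s\|f\|_{H^s(\mathbb R^2)}$ (Bourdaud & Meyer, 1991). Applying this to minimum-norm extensions from $\mathcal Z$ gives

$$\big\|\alpha^{-1}(P\mathbf 1_A-1+\alpha)^+\big\|_k\le2C_sR/\alpha.$$

By (2), every CVaR backup is a pointwise limit of averages of such functions, with $A=\{V>t\}$. By (F1), the ball $\mathcal B_k(2C_sR/\alpha)$ is closed. ∎
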